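# Equivariant noise outsourcing beyond compact groups: amenability and the optimal defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem-Reddy and Teh showed that, for a compact group and an invariant input that can be canonicalized, every equivariant conditional distribution is generated by an equivariant function of the input and independent noise. We find the sharp form of this theorem for all locally compact second countable groups, with no assumption on the actions or the input distribution. Among functions that generate the conditional distribution exactly, the minimax probability of violating equivariance equals the least failure probability of a randomized canonicalization. For invariant inputs, this constant vanishes on every compact set of transformations if and only if the group is amenable. We compute it on balls in free groups. For random fields on a countable group, amenability is also equivalent to the distributional universality of stochastic convolutional networks. On lattices and discrete tori we find the optimal receptive field, up to a constant factor.

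## 1. Introduction

A stochastic neural network turns an input $X$ and independent noise $\eta$ into an output $f(\eta,X)$. If $f$ is equivariant and the noise has an invariant distribution, then the conditional distribution of the output is equivariant. Model design depends on the converse, which says that nothing is lost by restricting attention to such networks.

Bloem-Reddy and Teh (2020, Theorem 9) proved the converse, with a single uniform noise variable, under three assumptions: the group $\mathcal G$ is compact, the distribution of $X$ is invariant, and there is a measurable equivariant map $\tau:\mathcal X\to\mathcal G$. Their function moves the input to a canonical position, samples there, and moves back:
$$f(\eta,x)=\tau(x)\,b(\eta,\tau(x)^{-1}x).\tag{1}$$

Stationary signals, the natural inputs of a convolutional network, are not covered. If $X$ is invariant, then the distribution of $\tau(X)$ is a finite Haar measure, so $\tau$ cannot exist for a non-compact group. Other constructions might avoid canonicalization altogether, which raises the question:

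> *For a given group, how close to equivariant can a noise-outsourced representation be, and can any construction improve on canonicalization?*

We show that in the worst case none can, whatever noise it uses.

*Outline.* The rest of this section reviews earlier work, summarizes the results and fixes notation. Section 2 defines the defect of a representation. Section 3 states the general results, and Section 4 applies them to random fields. The proofs for Section 3 are in Appendices A and B.

### 1.1. Equivariant Sampling in Deep Learning

Chiu, Sharp and Bloem-Reddy (2024) extended the conditional independence behind (1) to proper actions of locally compact groups. The closest representation theorem is that of Lawrence et al. (2025), also for proper actions. They replace $\tau(X)$ by a draw from an equivariant inversion kernel, and show that for compact groups independent invariant noise can serve the same purpose. Randomized canonicalization also underlies the symmetrization methods of Kim et al. (2023) and Cornish (2024). These constructions need an exactly equivariant random group element, so the Haar measure obstruction above applies to them too.

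### 1.2. Independent Noise in Probability and Ergodic Theory

For $\mathcal G=\mathbb Z$, exact representations with independent stationary noise are called super-innovations, and Benzoni (2023) showed that they need not exist. Approximation of finite-alphabet stationary channels on $\mathbb Z$ was studied by Neuhoff and Shields (1982) and Kieffer (1983). Kieffer (1980) studied coding a process to attain a prescribed marginal.

Our lower bound is related to the theorem of Chifan and Ioana (2010) that a subrelation of a Bernoulli action with diffuse ergodic decomposition is hyperfinite. See Bowen, Hoff and Ioana (2018) and Frączyk (2025) for extensions. We borrow from that work the idea of slightly perturbing independent coordinates, which goes back to Popa (2008). Our hardest example is a quotient of the kind studied by Popa (2006). Hutchcroft, Rospuskova and Tamuz (2026) derived amenability of a graph from efficient local coordination, by distributing the variance of a function among its inputs and coupling the resulting distributions. We use this device as well.

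### 1.3. Overview of Main Results

*The optimal defect.* Consider functions $f$ that generate $P_{Y|X}$ exactly from independent invariant noise. The *defect* of $f$ on a compact set $W\subset\mathcal G$ is the probability that $f(g\eta,gX)\ne gf(\eta,X)$ for some $g\in W$. Theorem 3 identifies the minimax defect, over all problems whose input includes $X$, with the least defect $\beta_X(W)$ of a $\mathcal G$-valued function. One conditional distribution, depending only on $\mathcal G$, attains the worst case for every $X$ and $W$.

*Amenability.* For an amenable group, a conditional distribution is equivariant if and only if it has representations of arbitrarily small defect. For every other group, there is a jointly invariant pair for which all representations have defect tending exponentially to one as $W$ grows (Theorem 5). For the ball of radius $r$ in the free group of rank $k$, the optimal defect is $1-(2k-1)^{-r}$.

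*Random fields.* For outputs indexed by a countable group, one may instead require exact equivariance and measure the error in distribution on a finite set. The same constant is optimal (Theorem 7). On amenable groups the error can be removed entirely under a positivity condition (Theorem 9). On $\mathbb Z^d$ and on discrete tori, the optimal error on a cube of side $\ell$ with receptive radius $r$ has order $\min(1,d\ell/r)$ (Theorem 10).

*Contributions.* The upper bound in Theorem 3 is formula (1) with an imperfect $\tau$. The main new step is the converse, which extracts a canonicalization from an arbitrary representation with no loss in the constant. It requires no discreteness, unimodularity, locality or invariance of the input. Bloem-Reddy and Teh (2020, Section 5.4) raised the problem of universal distributional approximation, and Theorem 9 settles it for convolutional networks on countable groups.

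### 1.4. Technicalities and Notation

The group $\mathcal G$ is locally compact, second countable and Hausdorff, with identity $e$, left Haar measure $\lambda$ and right Haar measure $\rho$. A *$\mathcal G$-space* is a standard Borel space with a jointly measurable action. Products carry the diagonal action. We write $g\mu$ for the image of a measure under $g$, $\|\cdot\|$ for the total variation norm, and $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. The circle is $\mathbb T=\mathbb R/\mathbb Z$.

A *window* is a compact set $W\ni e$ of positive Haar measure. Events that quantify over $g\in W$ are analytic or co-analytic, so their probabilities are defined after completion. Put
$$\iota(W)=\inf\{\lambda(WA)/\lambda(A):A\text{ compact},\ \lambda(A)>0\}.$$
The group is amenable if and only if $\iota(W)=1$ for every window (Emerson and Greenleaf, 1967; Leptin, 1968). Compact groups, solvable groups and Euclidean motion groups are amenable.

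## 2. Samplers, Canonicalizers, and Their Defects

A probability kernel $K$ between $\mathcal G$-spaces $\mathcal X$ and $\mathcal Y$ is *equivariant* if $K(gx)=gK(x)$ for all $g$ and $x$. When $(X,Y)$ is jointly invariant, $P_{Y|X}$ has such a version on an invariant set of full measure (Kallenberg, 2017, Ch. 7).

A *noise* is a random element $\eta$ of a $\mathcal G$-space that has an invariant distribution and is independent of the input. One example is $U\sim\mathrm{Unif}[0,1]$ with the trivial action. Another is the Poisson process $\Pi$ on $\mathcal G\times(0,\infty)^2$ with intensity $\lambda\otimes\mathrm{Leb}^2$, on which $\mathcal G$ acts through the first coordinate. We call the independent pair $(\Pi,U)$ the *standard noise*.

**Definition 1.** A *sampler* for $K$ is a noise $\eta$ with a measurable function $f$ such that $f(\eta,x)\sim K(x)$ for every $x$. A *canonicalizer* is a noise $\eta$ with a measurable $\mathcal G$-valued function $\tau(\eta,x)$.

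Every kernel has a sampler $b(U,x)$, given by a quantile transform, that depends on $x$ only through $K(x)$ (Kallenberg, 2002, Lemma 3.22). Given any sampler for $P_{Y|X}$, the transfer theorem (Kallenberg, 2002, Theorem 6.10) realizes its noise on an extension of the probability space so that $Y=f(\eta,X)$ almost surely.

**Definition 2.** The *defect* of a sampler or canonicalizer $f$ on a window $W$ is
$$\delta_W(f,x)=\mathbb P\big(f(g\eta,gx)\ne gf(\eta,x)\text{ for some }g\in W\big).$$
For a random input $X$, put $\delta_W(f)=\mathbb E\,\delta_W(f,X)$ and
$$\beta_X(W)=\inf_\tau\delta_W(\tau),$$
where the infimum is over canonicalizers with arbitrary noise. Write $\beta(W)$ when the input space is a point.

Always $\beta_X(W)\le\beta(W)$. Equality holds if $X$ is invariant, because $(\eta,X)$ is then itself a noise.

**Example 1 (Recovering phases from their differences).** Let $\mathcal Z$ be the space of pairs $(N,z)$, where $N\subset\mathcal G$ is non-empty and locally finite and $z\in\mathbb T^N$. The group translates the points together with their marks. The circle acts freely by adding a constant to all marks, and the two actions commute.

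The quotient $\mathcal D=\mathcal Z/\mathbb T$ is a $\mathcal G$-space. Indeed, a measurable enumeration of $N$ identifies it with the configurations whose first mark is zero. Write $[\,\cdot\,]$ for the quotient map, and let $K_*(d)$ be the uniform distribution on the class $d$. This kernel is equivariant.

Take $N=\mathcal G$ if $\mathcal G$ is discrete. Otherwise, let $N$ be Poisson with intensity $\lambda$, conditioned to be non-empty. Attach i.i.d. uniform marks to obtain $Z$, and set $D=[Z]$. Then $(D,Z)$ is jointly invariant and $P_{Z|D}=K_*$.

## 3. Optimal Functional Representations

### 3.1. The Optimal Defect

An input $X'$ *refines* $X$ if $X$ is a measurable equivariant function of $X'$.

**Theorem 3.** *Let $X$ be a random element of a $\mathcal G$-space $\mathcal X$, with any distribution, and let $W$ be a window.*

*(i) Let $K$ be an equivariant kernel on $\mathcal X$, let $b(U,x)$ be a sampler for it, and let $\tau$ be a canonicalizer whose noise is independent of $U$. Then*
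$$f((\eta,U),x)=\tau(\eta,x)\,b\big(U,\tau(\eta,x)^{-1}x\big)\tag{2}$$
*is a sampler for $K$, and $\delta_W(f,x)\le\delta_W(\tau,x)$ for every $x$.*

*(ii) Take $D$ independent of $X$. For the input $(X,D)$, every sampler $f$ of the kernel $(x,d)\mapsto K_*(d)$, with any noise, has $\delta_W(f)\ge\beta_X(W)$.*

*Consequently,*
$$\sup_{X',K}\ \inf_f\ \delta_W(f)=\beta_X(W),\tag{3}$$
*where $X'$ ranges over refinements of $X$, $K$ over equivariant kernels on the space of $X'$, and $f$ over samplers for $K$.*

If $\tau$ is equivariant and uses no noise, (2) is the representation of Bloem-Reddy and Teh. Some additional input is needed in (ii): when $\mathcal X$ is a point, the output can itself serve as the noise.

The proof is in Appendix B, and the idea of (ii) is as follows. A sampler for $K_*$ returns the true phases up to an offset $\theta\in\mathbb T$. It is equivariant exactly where $\theta$ is invariant. Adding a constant to all phases adds that constant to $\theta$, so every Fourier mode of $e^{2\pi in\theta}$ has total degree $n$. For large $n$, this function therefore reacts to perturbations of the phases that are too small to disturb the invariance of $\theta$. The locations of the phases responsible for the reaction define a distribution on $\mathcal G$. Sampling from it gives the canonicalizer.

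### 3.2. Amenable Groups and Amenable Inputs

The geometry of the group controls $\beta$. The lower bound below is in the spirit of the percolation thresholds of Benjamini et al. (1999).

**Proposition 4.** *For every window $W$,*
$$1-\frac1{\iota(W)}\le\beta(W)\le1-\frac1{\iota(W^{-1}W)}.$$
*The upper bound is approached by canonicalizers with noise $\Pi$.*

**Theorem 5.** *(i) Let $\mathcal G$ be amenable. A kernel between two $\mathcal G$-spaces is equivariant if and only if, for every window $W$ and $\varepsilon>0$, it has a sampler with standard noise such that*
$$\sup_x\delta_W(f,x)\le\varepsilon.$$
*For compact $\mathcal G$, one can take $W=\mathcal G$ and $\varepsilon=0$.*

*(ii) Let $\mathcal G$ be non-amenable. There are a window $W$ and $c<1$ such that every sampler of $K_*$ from the invariant input $D$ has $\delta_{W^n}(f)\ge1-c^n$ for all $n\ge1$.*

A non-amenable group may still admit good representations for inputs that are not invariant. The exact condition is a form of the Reiter condition for amenable actions (Anantharaman-Delaroche and Renault, 2000).

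**Corollary 6.** *For any input $X$, the following are equivalent.*

*(i) There are probability kernels $m_n$ from $\mathcal X$ to $\mathcal G$ with $\mathbb E\|m_n(gX)-gm_n(X)\|\to0$ for every $g$.*

*(ii) $\beta_X(W)=0$ for every window $W$.*

*(iii) Every equivariant kernel on a refinement of $X$ has samplers of arbitrarily small defect on every window.*

*When these hold, standard noise suffices in (iii).*

Proper actions satisfy (i), with every $m_n$ equal to an inversion kernel.

**Example 2 (Free groups).** Let $\mathcal G$ be free of rank $k\ge2$, and let $B_r$ be the ball of radius $r\ge1$. Then
$$\beta(B_r)=1-(2k-1)^{-r}.$$

For the lower bound, at least $2k|A|-(|A|-1)$ edges of the Cayley tree meet a non-empty finite set $A$, and they form a forest on $B_1A$. Thus $|B_1A|\ge(2k-1)|A|$. Iterating gives $\iota(B_r)\ge(2k-1)^r$, and Proposition 4 applies.

For the upper bound, start with a cycle of length $L$. Give each cycle vertex $2k-2$ children, and each vertex at depths $1,\dots,r-1$ a further $2k-1$ children. Pair the leaves, and join each pair by $2k-1$ parallel edges. This is a $2k$-regular multigraph on $L(2k-1)^r$ vertices. By Petersen's theorem its edges split into $k$ two-regular spanning subgraphs. Orienting their cycles defines an action of the generators. A uniformly chosen vertex $\eta$ is then a noise.

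Delete the edges between leaves and one cycle edge, leaving a spanning tree. Let $\tau(\eta)$ be the group element read along the tree path from a fixed root to $\eta$. Then $\tau(s\eta)=s\tau(\eta)$ whenever the generator $s$ moves $\eta$ along a tree edge. From at least $L-2r$ cycle vertices, every walk of length at most $r$ uses only tree edges. Hence $\delta_{B_r}(\tau)\le1-(1-2r/L)(2k-1)^{-r}$. Let $L\to\infty$.

## 4. Learning from Stationary Random Fields

In this section $\mathcal G$ is countable and $\mathcal Y=E^{\mathcal G}$, where $E$ is standard Borel and $(gy)_h=y_{g^{-1}h}$. For a finite set $V\ni e$, a subscript $V$ denotes a restriction or a marginal. A *model* is an output $\widehat Y=f(\eta,X)$ with $f$ measurable and exactly equivariant. Its error on $V$ is
$$\operatorname{err}_V(f)=d_{\rm TV}\big(P_{X,\widehat Y_V},\,P_{X,Y_V}\big).$$

### 4.1. Exactly Equivariant Models

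**Theorem 7.** *The supremum of $\inf_f\operatorname{err}_V(f)$, over all alphabets and all jointly invariant pairs $(X,Y)$, equals $\beta(V^{-1})$. It is attained by $(D,Z)$.*

*Proof.* Given a sampler $f$, put $\tilde f(\eta,x)_h=f(h^{-1}\eta,h^{-1}x)_e$. This function is equivariant. It agrees with $f$ on $V$ outside an event of probability $\delta_{V^{-1}}(f)$. Theorem 3(i) gives the upper bound.

Conversely, let $f$ be a model for $(D,Z)$. For $\omega=(\eta,Z)$, define
$$\theta(\omega)=Z_e-f(\eta,[Z])_e.\tag{4}$$
Then $\theta(v^{-1}\omega)=Z_v-\widehat Y_v$. The true output has the differences prescribed by $D$ with probability one. The model has them on $V$ exactly when $Z_v-\widehat Y_v$ is constant there. Therefore
$$\operatorname{err}_V(f)\ge\mathbb P\big(\theta(g\omega)\ne\theta(\omega)\text{ for some }g\in V^{-1}\big).\tag{5}$$
By Lemmas 12 and 13 in Appendix A, the right side is at least $\beta(V^{-1})$. ∎

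The next construction uses only an i.i.d. field of uniform variables. One uniform variable can encode any finite number of independent ones, so we use several at each site.

**Lemma 8.** *Let $K$ be equivariant and let $T\subset\mathcal G$ be finite and non-empty. There is a model with i.i.d. noise whose conditional distribution $\mu(x)$ satisfies, for every $x$,*
$$d_{\rm TV}\big(\mu(x)_V,K(x)_V\big)\le1-\frac{|\bigcap_{v\in V}vT|}{|VT|}.$$
*If $\mathcal G$ is amenable, the right side can be made arbitrarily small.*

*Proof.* Place independent uniforms $(t_h,u_h)$ at each site. Let $c(h)$ minimize $t$ over $hT$, with ties broken by a fixed order on $T$. Let $b(U,x)$ be the quantile sampler of $K(x)_{T^{-1}}$. The formula
$$\widehat Y_h=b\big(u_{c(h)},c(h)^{-1}x\big)_{c(h)^{-1}h}$$
is equivariant. If the minimum of $t$ over $VT$ lies in $\bigcap_vvT$, then $c$ is constant on $V$. Conditionally on any such $t$, the vector $\widehat Y_V$ has distribution $K(x)_V$. This proves the bound. Taking $T=V^{-1}A$ makes the ratio at least $|A|/|VV^{-1}A|$, which proves the last claim. ∎

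### 4.2. Exact Marginals and Universal Approximation

For finite $E$, call $K$ *uniformly positive* if $\inf_{x,y}K(x)_V(y)>0$ for every finite $V$. Any kernel becomes uniformly positive after each output symbol is independently resampled uniformly with a small probability.

A *stochastic convolutional network* is a model
$$\widehat Y_h=\phi\big((\eta_{hs},X_{hs})_{s\in F}\big),$$
where $F$ is finite, $\eta$ is i.i.d. uniform, and $\phi$ is a ReLU network with one hidden layer.

**Theorem 9.** *The following are equivalent.*

*(i) $\mathcal G$ is amenable.*

*(ii) For every uniformly positive equivariant $K$ and every finite $V$, there is a model with i.i.d. noise such that $f(\eta,x)_{gV}\sim K(x)_{gV}$ for all $x$ and $g$.*

*(iii) For every jointly invariant pair $(X,Y)$ of fields with values in Euclidean spaces, there are stochastic convolutional networks with $(X,\widehat Y^n)\to(X,Y)$ in finite-dimensional distributions.*

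*Proof.* (i)⇒(ii). We correct the model of Lemma 8 on a sparse random set. Assume $e\in V$, identify $E$ with $\mathbb Z/q\mathbb Z$, and set
$$V'=VV^{-1}V,\qquad p=1/|V'V'^{-1}|,\qquad\gamma=\inf_{x,y}K(x)_{V'}(y).$$
Choose $\varepsilon>0$ with $\varepsilon(1+1/p)<\gamma$. Take a model with $\|\mu(x)_{V'}-K(x)_{V'}\|\le\varepsilon$ for all $x$.

For a non-trivial character $\chi$ of $E^{\mathcal G}$, let $n_\chi$ be the finite number of $g$ with $\operatorname{supp}\chi\subset gV$. Put $\Delta_\chi=\int\chi\,dK(x)-\int\chi\,d\mu(x)$. On $E^{gV'}$ define
$$\nu_g(y)=\mu(x)_{gV'}(y)+q^{-|V'|}\sum_{\chi\ne1:\ \operatorname{supp}\chi\subset gV}\frac{\Delta_\chi}{p\,n_\chi}\,\overline{\chi(y)}.$$
The correction is real and at most $\varepsilon/p$ in absolute value, while the first term is at least $\gamma-\varepsilon$. The correction also sums to zero over the coordinates in $gV$. So $\nu_g$ is a probability distribution with the same marginal as $\mu(x)$ on $g(V'\setminus V)$.

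Using fresh uniform labels, select $g$ if its label is strictly smallest in $gV'V'^{-1}$. Each site is selected with probability $p$, and the selected sets $gV'$ are disjoint. For each selected $g$, use another uniform variable at $g$ to redraw the output on $gV$ from $\nu_g$, conditionally on its values on $g(V'\setminus V)$. The distribution $\nu_g$ at input $x$ is the translate of $\nu_e$ at input $g^{-1}x$. We may therefore use translates of a single rule, which keeps the model equivariant. Given the selection, the new output has distribution $\nu_g$ on each selected $gV'$.

Let $\chi\ne1$ be supported in $hV$. If a selected $gV$ meets $hV$, then $hV\subset gV'$, so there is at most one such $g$. If there is none, the output on $hV$ is unchanged. In both cases, the expectation of $\chi$ given the selection is
$$\int\chi\,d\mu(x)+\sum_{g:\ \operatorname{supp}\chi\subset gV}\mathbf 1\{g\text{ selected}\}\frac{\Delta_\chi}{p\,n_\chi}.$$
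Its mean is $\int\chi\,dK(x)$. These characters determine the distribution on $hV$.

(i)⇒(iii). Lemma 8 gives a model with arbitrarily small error on any $V$. Its value at $e$ is a measurable function of countably many real variables. It is thus a limit in probability of continuous functions of finitely many of them. Continuous functions are locally uniform limits of ReLU networks with one hidden layer (Leshno et al., 1993). By invariance of $(\eta,X)$, the translated approximations converge at every site. A diagonal argument over growing $V$ proves (iii).

Finally, suppose that $\mathcal G$ is not amenable. By Kesten (1959), there are a finite symmetric set $S$ and $\varrho<1$ such that
$$\frac1{|S|}\sum_{s\in S}\sum_aw(a)w(sa)\le\varrho\sum_aw(a)^2\qquad\text{for all real }w\in\ell^2(\mathcal G).$$
Let $Y$ be a field of independent fair signs, and let $X_h=(Y_hY_{hs})_{s\in S}$. The statistic $R(x,y)=|S|^{-1}\sum_sx_{e,s}\,y_ey_s$ satisfies $R(X,Y)=1$.

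Let $\widehat Y$ be any sign-valued model, with any noise. The product $\widehat Y_eY_e$ is odd under $Y\mapsto-Y$. Its Walsh expansion $\sum_A\varphi_A(\eta)\prod_{a\in A}Y_a$ therefore has no term with $A=\emptyset$. Put
$$w(a)=\Big(\sum_{A\ni a}\|\varphi_A\|_2^2/|A|\Big)^{1/2},$$
so that $\sum_aw(a)^2=1$. Invariance of the noise and two applications of Cauchy–Schwarz give
$$\mathbb E[\widehat Y_eY_e\widehat Y_sY_s]\le\sum_A\|\varphi_A\|_2\|\varphi_{sA}\|_2\le\sum_aw(a)w(sa).$$
Hence $\mathbb E R(X,\widehat Y)\le\varrho$. Applied to the signs of network outputs, this contradicts (iii). For (ii), mix $P_{Y|X}$ with the distribution of independent fair signs, giving the latter a positive weight $\varepsilon<1-\varrho$. The mixture is uniformly positive and gives $R$ mean at least $1-\varepsilon$. So (ii) fails for $V=S\cup\{e\}$. ∎

### 4.3. The Size of the Receptive Field

Formula (1) may inspect the entire input, even for a finite group. The next result shows how much of it is needed.

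Fix $1\le\ell\le r$. Let $\mathcal G$ be $\mathbb Z^d$, or $(\mathbb Z/L\mathbb Z)^d$ with $L\ge2r+3$, and let $V=\{0,\dots,\ell\}^d$. Inputs are invariant fields taking values in an invariant Borel set of configurations. A kernel is *local* if $K(x)_C$ depends only on $x_C$ for every cube $C$. A model has *radius* $r$ if its output at $h$ depends on $x$ only through its restriction to $h+\{-r,\dots,r\}^d$.

**Theorem 10.** *The minimax error on $V$, over all such inputs and local equivariant kernels, of models of radius $r$ lies between*
$$1-\Big(1-\frac{\ell}{2r+2}\Big)^d\qquad\text{and}\qquad1-\Big(1-\frac{2\ell}{r+1+\ell}\Big)^d.$$
*The lower bound allows arbitrary noise. The upper bound uses i.i.d. noise within radius $r$.*

*Proof.* For the upper bound, use Lemma 8 with $T=\{0,\dots,r\}^d$. The output at $h$ reads $x$ only on $c(h)-T\subset h+T-T$. The ratio in the lemma is $(r+1-\ell)^d/(r+1+\ell)^d$.

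For the lower bound, encode $D$ by the increments $X_h=(Z_{h+e_i}-Z_h)_{i\le d}$. Cubes are connected, so $K_*$ is local. For a model of radius $r$, the offset (4) depends only on the noise and the marks in $Q=\{-r,\dots,r+1\}^d$. The kernels $m_n$ of Lemma 13 are therefore supported in $Q$. Put
$$\bar m(a)=\mathbb E\,m_n(\omega)(\{a\}),\qquad m'(a)=\mathbb E\min_{g\in-V}m_n(g\omega)(\{g+a\}).$$
By (5) and Lemma 13, $\liminf_n\sum_am'(a)\ge1-\operatorname{err}_V(f)$. Since $\omega$ is invariant, $m'(a)\le\bar m(g+a)$ for $g\in-V$. Thus, for $t>0$,
$$\{m'>t\}+(-V)\subset\{\bar m>t\}\subset Q.$$
Add $-V$ one coordinate direction at a time. At each step, every occupied line gains at least $\ell$ points and ends with at most $2r+2$. Hence
$$|\{m'>t\}|\le\Big(1-\frac\ell{2r+2}\Big)^d|\{\bar m>t\}|.$$
Integrate over $t$ and use $\sum_a\bar m(a)\le1$. ∎

## 5. Discussion

Canonicalization is minimax optimal among all noise-outsourced representations. For invariant inputs, amenability determines whether its cost can be made negligible. We leave two questions open.

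*A prescribed input.* Equation (3) takes the worst case over refinements of $X$. For $X$ alone the optimal defect can be smaller, and we have no formula for it.

*Other groups.* Proposition 4 estimates $\beta(W)$ for every group, but among non-amenable groups we have computed it only for balls in free groups. Its value for the Lorentz group would be of particular interest.

## Appendix A. From Offsets to Canonicalizers

The first lemma is the standard Poisson form of correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). For measurable $p:\mathcal G\to[0,\infty)$, consider the points $(a,y,t)$ of $\Pi$ with $y<p(a)$. Let $c(\Pi,p)$ be the location $a$ of the one with smallest $t$, or $e$ if there is no unique such point.

**Lemma 11.** *Let $0\le p_-\le p_+$ be integrable, with $\int p_+\,d\lambda>0$. With probability at least $\int p_-\,d\lambda\big/\int p_+\,d\lambda$, there is $a_*\in\mathcal G$ such that $c(g\Pi,p)=ga_*$ simultaneously for all pairs $(g,p)$ satisfying $p_-\le p(g\,\cdot)\le p_+$.*

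*Proof.* The points under the graph of $p_+$ arrive in $t$ at a finite positive rate. The first has $(a_*,y)$ uniformly distributed under that graph, so it lies under $p_-$ with the stated probability. In that case it is the first point under every function between $p_-$ and $p_+$. ∎

Now let $\omega$ be a random element of a $\mathcal G$-space $\Omega$, with any distribution, and let $\theta:\Omega\to\mathbb T$ be measurable. Say that subprobability kernels $m_n$ from $\Omega$ to $\mathcal G$ *track* $\theta$ if $\mathbb E\,m_n(\omega)(\mathcal G)\to1$ and, for every $g\in\mathcal G$,
$$\mathbb E\big[\mathbf 1\{\theta(g\omega)=\theta(\omega)\}\,\|m_n(g\omega)-gm_n(\omega)\|\big]\to0.\tag{6}$$

**Lemma 12.** *If $(m_n)$ tracks $\theta$ and $W$ is a window, then there are canonicalizers $\tau_n(\Pi,\omega)$ with*
$$\limsup_n\delta_W(\tau_n)\le\mathbb P\big(\theta(g\omega)\ne\theta(\omega)\text{ for some }g\in W\big).$$

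*Proof.* Fix a bounded probability density $\kappa$ with respect to $\lambda$, and define
$$\tilde m(\omega,a)=\int\kappa(a'^{-1}a)\,m_n(\omega)(da'),\qquad\tilde m_h(a)=\tilde m(h\omega,ha).$$
The function $\tilde m_h$ is obtained by applying the same smoothing to $h^{-1}m_n(h\omega)$. By left invariance of $\lambda$,
$$\int|\tilde m_h-\tilde m_e|\,d\lambda\le\|m_n(h\omega)-hm_n(\omega)\|,\qquad M_n:=\int\tilde m_e\,d\lambda=m_n(\omega)(\mathcal G).\tag{7}$$

Condition (6) concerns one $g$ at a time. To control all of $W$ at once, we average along level sets of $\theta$. Put $H=WW^{-1}$ and $C(\omega)=\{h:\theta(h\omega)=\theta(\omega)\}$. Let $p(\omega,a)$ be the $\rho$-average of $\tilde m(h\omega,ha)$ over $h\in H\cap C(\omega)$, or zero if that set is null. Define $\tau_n(\Pi,\omega)=c(\Pi,p(\omega,\cdot))$. These functions are jointly measurable.

Suppose that $W\subset C(\omega)$ and $g\in W$. Then $C(g\omega)=C(\omega)g^{-1}$. By right invariance, $p(g\omega,ga)$ is the $\rho$-average of $\tilde m_h(a)$ over $Hg\cap C(\omega)$. This set contains $W$ and is contained in $HW$. So for all $a\in\mathcal G$ and $g\in W$,
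$$|p(g\omega,ga)-\tilde m_e(a)|\le s_n(a):=\frac1{\rho(W)}\int_{HW\cap C(\omega)}|\tilde m_h(a)-\tilde m_e(a)|\,\rho(dh).$$
Put $S_n=\int s_n\,d\lambda$. Since $HW$ is compact, (6), (7) and dominated convergence give $\mathbb ES_n\to0$.

Condition on $\omega$ and apply Lemma 11 with $p_+=\tilde m_e+s_n$ and $p_-=(\tilde m_e-s_n)_+$. When $W\subset C(\omega)$ and $M_n>0$, the identities $\tau_n(g\Pi,g\omega)=g\tau_n(\Pi,\omega)$ hold for all $g\in W$ with probability at least $(M_n-S_n)/(M_n+S_n)$. Since $M_n\to1$ and $S_n\to0$ in probability, the lemma follows. ∎

**Lemma 13.** *Let $\xi$ be a random element of a $\mathcal G$-space, with any distribution, independent of the configuration $Z=(N,z)$ of Example 1. Put $\omega=(\xi,N,z)$. Suppose that $\theta$ is measurable and satisfies, identically,*
$$\theta(\xi,N,z+s)=\theta(\xi,N,z)+s,\qquad s\in\mathbb T.\tag{8}$$
*Then there are kernels $m_n$ that track $\theta$. If $\theta$ depends on the marks only through those in a set $Q$, the kernels are supported in $Q$.*

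*Proof.* Let $\sigma_n:\mathbb T\to\mathbb T$ be a measurable map taking the uniform distribution to the wrapped Cauchy distribution with Fourier coefficients $e^{-|j|/\sqrt n}$, $j\in\mathbb Z$. For $u\in\mathbb T^N$, define
$$\omega^u=\big(\xi,N,(z_a+\sigma_n(u_a))_{a\in N}\big),\qquad\psi_\omega(u)=e^{2\pi in\theta(\omega^u)}.$$
The function $\psi_\omega$ is a unit vector of $L^2(\mathbb T^N)$. Its Fourier coefficients are indexed by finitely supported $k\in\mathbb Z^N$. Set
$$m_n(\omega)=\sum_{k\ne0}|\widehat\psi_\omega(k)|^2\,\mathrm{Unif}(\operatorname{supp}k).\tag{9}$$
This is a subprobability kernel. It is measurable because $N$ can be measurably enumerated, and it does not depend on the enumeration. The assertion about $Q$ is immediate from (9).

*Total mass.* Fix $(\xi,N)$. Let $T_n$ be the operator on $L^2(\mathbb T^N)$ that averages over the perturbation with $u$ uniform. It multiplies the $k$th Fourier coefficient by $e^{-\|k\|_1/\sqrt n}$.

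By (8), the function $\Phi(z)=e^{2\pi in\theta(\xi,N,z)}$ satisfies $\Phi(z+s)=e^{2\pi ins}\Phi(z)$. Its coefficients therefore vanish unless $\sum_ak_a=n$, which forces $\|k\|_1\ge n$. Since $\widehat\psi_\omega(0)=T_n\Phi(z)$ and $z$ is uniform given $(\xi,N)$,
$$1-\mathbb E\,m_n(\omega)(\mathcal G)=\mathbb E|\widehat\psi_\omega(0)|^2\le e^{-2\sqrt n}.$$

*Equivariance.* Fix $g$. Put $A=\{\omega:\theta(g\omega)=\theta(\omega)\}$ and $\psi'_\omega(u)=e^{2\pi in\theta(g(\omega^u))}$. We have $(g\omega)^{gu}=g(\omega^u)$, and the relabeling $N\to gN$ preserves the uniform distribution and translates supports. Hence $g^{-1}m_n(g\omega)$ is given by (9) with $\psi'_\omega$ in place of $\psi_\omega$. The two functions agree whenever $\omega^u\in A$. By Cauchy–Schwarz and Parseval,
$$\|m_n(g\omega)-gm_n(\omega)\|\le\sum_k\big||\widehat{\psi'_\omega}(k)|^2-|\widehat\psi_\omega(k)|^2\big|\le2\|\psi'_\omega-\psi_\omega\|_2\le4\,\mathbb P_u(\omega^u\notin A)^{1/2}.$$
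By Jensen's inequality, the expectation in (6) is at most $4\,\mathbb P(\omega\in A,\ \omega^u\notin A)^{1/2}$.

Condition on $(\xi,N)$, and let $I$ be the indicator of the corresponding section of $A$. It does not depend on $n$. The conditional probability of $\{\omega\in A,\ \omega^u\notin A\}$ is
$$\langle I,I-T_nI\rangle=\sum_k\big(1-e^{-\|k\|_1/\sqrt n}\big)|\widehat I(k)|^2\longrightarrow0.$$
Dominated convergence over $(\xi,N)$ gives (6). ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3

(i) Given $\eta$, the output in (2) has distribution $\tau K(\tau^{-1}x)=K(x)$. If $\tau(g\eta,gx)=g\tau(\eta,x)$, then applying $g$ leaves both arguments of $b$ unchanged and multiplies the output by $g$.

(ii) Let $f(\eta,x,d)$ be a sampler. It lies in the class $d$ almost surely. Wherever it does not, redefine it to be the representative of $d$ with first mark zero. This does not increase the defect. Indeed, if $f(\eta,x,d)\in d$ and $f(g\eta,gx,gd)=gf(\eta,x,d)$, then neither value is changed.

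For $\omega=(\eta,X,Z)$, there is now a unique $\theta(\omega)\in\mathbb T$ with
$$Z=f(\eta,X,[Z])+\theta(\omega).$$
This function is measurable and satisfies (8) with $\xi=(\eta,X)$. The circle acts freely and commutes with $\mathcal G$, so
$$f(g\eta,gX,g[Z])=gf(\eta,X,[Z])\iff\theta(g\omega)=\theta(\omega).$$
Lemmas 12 and 13 give canonicalizers $\tau_n(\Pi,\eta,X,Z)$ with $\limsup_n\delta_W(\tau_n)\le\delta_W(f)$. The triple $(\Pi,\eta,Z)$ is invariant and independent of $X$. Each $\tau_n$ is therefore a canonicalizer for $X$, and $\beta_X(W)\le\delta_W(f)$.

A canonicalizer for $X$ also serves for any refinement, with the same defect. Together with (i) and (ii), this gives (3). ∎

### B.2. Proof of Proposition 4

Let $A$ be compact with $\lambda(A)>0$, and put $\tau(\Pi)=c(\Pi,\mathbf 1_{WA})$. For $g\in W$,
$$\mathbf 1_A\le\mathbf 1_{WA}(g\,\cdot)\le\mathbf 1_{W^{-1}WA}.$$
Lemma 11 gives
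$$\delta_W(\tau)\le1-\lambda(A)/\lambda(W^{-1}WA),\tag{10}$$
which proves the upper bound.

For the lower bound, take any canonicalizer $\tau(\eta)$, and let $B$ be the event that it is equivariant on $W$. Put $m=\mathbb P(\tau\in\cdot)$ and $m'=\mathbb P(B,\ \tau\in\cdot)$. Invariance of $\eta$ gives $gm'\le m$ for $g\in W$. Smooth $m$ and $m'$ with $\kappa$ as in Lemma 12, obtaining densities $p$ and $p'$. Then $p'(a)\le p(ga)$ for all $a\in\mathcal G$ and $g\in W$, so $W\{p'>t\}\subset\{p>t\}$. By inner regularity,
$$\lambda(p>t)\ge\iota(W)\,\lambda(p'>t).$$
Integrating over $t>0$ gives $1\ge\iota(W)\,\mathbb P(B)$. ∎

### B.3. Proofs of Theorem 5 and Corollary 6

For any noise $\eta$ and measurable $f$, let $\mu(x)$ be the distribution of $f(\eta,x)$. The pair $f(g\eta,gx)$, $gf(\eta,x)$ couples $\mu(gx)$ with $g\mu(x)$. Hence
$$d_{\rm TV}\big(\mu(gx),g\mu(x)\big)\le\delta_W(f,x),\qquad g\in W.\tag{11}$$

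*Proof of Theorem 5.* In (i), the samplers come from Proposition 4 and (2). The canonicalizer does not use the input, so the bound is uniform in $x$. For compact $\mathcal G$, take $A=W=\mathcal G$ in (10). The converse follows from (11), because every $g$ lies in a window.

For (ii), choose $W$ with $\iota(W)>1$. Iterating the definition gives $\iota(W^n)\ge\iota(W)^n$. Theorem 3(ii) and Proposition 4 give the claim with $c=1/\iota(W)$. ∎

*Proof of Corollary 6.* Conditions (ii) and (iii) are equivalent by (3). Under (i), the kernels $m_n$ track the constant function $\theta=0$ on $\mathcal X$. Lemma 12 then gives (ii) with noise $\Pi$, and (2) gives samplers with standard noise.

Under (ii), choose windows $W_n$ increasing to $\mathcal G$ and canonicalizers with $\delta_{W_n}(\tau_n)\le1/n$. Let $m_n(x)$ be the distribution of $\tau_n$ at input $x$. Then (11) gives (i). ∎
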